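# The Cost of Noisy Arguments in Convex Nested Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** In convex nested stochastic composite optimization (NSCO), the argument of an outer layer can only be estimated. Zhang and Lan introduced *semi-smooth* layers, which are smooth in their noisy coordinates only, as a class for which this noise can be controlled. We ask what a noisy argument costs for an arbitrary given layer. With $N$ samples of variance $\sigma^2$, the answer is the layer's second modulus of smoothness along the noise, at scale $\sigma/\sqrt N$. A single method attains this cost without any smoothness information, and a matching lower bound holds for every convex Lipschitz outer function. In particular, semi-smoothness is necessary and sufficient for $\mathcal O(1/\epsilon)$ complexity in the strongly convex two-layer problem. We then show that strongly convex minimization of the mean-upper-semideviation of order $p$ has sample complexity $\epsilon^{-\max\{p,\,2/p\}}$, up to one logarithmic factor when $p\ge\sqrt2$. Thus no order admits the risk-neutral rate, and the easiest order is $\sqrt2$.

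## 1 Introduction

### 1.1 Motivation

Nested stochastic composite optimization, whose study goes back to Wang, Fang and Liu [13], concerns the problem

$$\min_{x\in X}\{f(x):=f_1\circ f_2\circ\cdots\circ f_k(x)+u(x)\},\tag{1.1}$$

where each layer $f_i$ is available through a stochastic oracle. Noise in the Jacobians is familiar from one-layer problems. Noise in the function values is specific to nesting, since it corrupts the argument of the next layer.

For convex layers with monotone composition, Zhang and Lan [15] obtained an $\mathcal O(1/\epsilon^2)$ complexity. They improved it to $\mathcal O(1/\epsilon)$ for strongly convex problems with smooth outer layers. A layer with a noisy argument must, in their framework, be smooth, smoothable or semi-smooth. A revision [16] covers general non-smooth layers, and uses a hinge function to show that strong convexity need not improve on $1/\epsilon^2$.

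Wang and Yang [12] proved lower bounds for a Huber and a hinge outer function. Jiang et al. [7] obtained the optimal dependence on the strong convexity modulus when all layers and their estimators are smooth. Hu et al. [5] exploited the small bias of mini-batches under a smooth outer layer, but drew a fresh batch at every iteration.

These results concern classes of layers and their worst members. They do not say how hard a *given* layer is, or whether semi-smoothness is more than a convenient hypothesis. We therefore ask:

> Given an outer layer, how much accuracy is lost because its argument is noisy?

The question is already unresolved for the mean-upper-semideviation risk, whose order-one case is the main application of semi-smoothness in [15]. For strongly convex costs and order $p>1$, Kalogerias and Powell [8] proved an $\mathcal O(N^{-1/2})$ rate in squared distance under additional regularity assumptions. For convex costs under moment assumptions, Jia, Lan and Zhang [6] obtained a worst-case complexity of $\tilde{\mathcal O}(\epsilon^{-2p})$. To our knowledge, the optimal rate under strong convexity was not known for $p>1$.

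### 1.2 Our Contributions

For a convex function $h$ and a subspace $S$, define

$$\Delta_vh(y):=h(y+v)+h(y-v)-2h(y),\qquad \omega(h,S;\delta):=\sup_{y,\ v\in S,\ \|v\|\le\delta}\Delta_vh(y).$$

Firstly, we give a method for (1.1) in which value noise enters only through these moduli (Theorem 1). It improves on [15] even for smooth outer layers. Value noise becomes a lower-order term in the convex case, and a condition number disappears in the strongly convex case. See Table 1.

Secondly, we prove a matching lower bound for each individual outer function (Theorem 2). This identifies exactly which layers admit the rate $1/N$ (Corollary 1).

Thirdly, we determine the minimax rate for the strongly convex mean-upper-semideviation problem with bounded Lipschitz losses (Theorems 3 and 4). It is $N^{-\min\{p/2,\,1/p\}}$ in every dimension, up to a factor $(\log N)^{1/p}$ when $p\ge\sqrt2$.

**Table 1: Two-layer error after $N$ calls (main terms, with $\sigma=\sigma_2$)**

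| Problem | Outer layer | Earlier bound | This paper |
|---|---|---|---|
| Convex | $L$-smooth | $\frac{MD+M_1\sigma}{\sqrt N}$ [15] | $\frac{MD}{\sqrt N}+\frac{L\sigma^2}{N}$ |
| Strongly convex | $L$-smooth | $(1+\frac{LM_2^2}{\alpha})(\frac{M^2}{\alpha N}+\frac{L\sigma^2}N)$ [15] | $\frac{M^2}{\alpha N}+\frac{L\sigma^2}N$ |
| Strongly convex | any, not affine along $S_2$ | $\mathcal O(N^{-1/2})$ [16] | $\Theta(\omega(f_1,S_2;\sigma/\sqrt N))$ |

The method estimates the layer values once, at an anchor, and recovers all other values from Jacobians. It therefore solves a problem whose layers are shifted by fixed random constants. A reflection inequality (Proposition 2) shows that these shifts have only a second-order effect, although the output depends on them.

Several ingredients are borrowed. Anchors are standard in variance reduction [9], and sampling a gradient at a random point of a segment appears in [14]. The auxiliary primal variables follow [16], the saddle point analysis follows [10], and the restarts follow [4]. Section 5 uses the lifting of [6], together with a multiplicative update in the style of [1,2].

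Section 2 introduces the shifted problem. Sections 3 and 4 prove the general upper and lower bounds, and Section 5 treats risk averse optimization.

### 1.3 Notations & Terminology

- Norms are Euclidean or operator norms, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable. We write $\mathbb E_t$ for expectation given everything before the samples of iteration $t$.
- $X$ is convex and compact with diameter $D$. The known continuous function $u$ is $\alpha$-strongly convex with $\alpha\ge0$. We fix a minimizer $x^*$ and write $f^*=f(x^*)$ and $K=k-1\ge1$.
- Each $f_i:\mathbb R^{m_i}\to\mathbb R^{m_{i-1}}$, with $m_0=1$, has convex components. The rows of $f_i'(y)$ are subgradients of these components.
- The oracle $\mathcal{SO}_i$ uses fresh randomness to return unbiased estimators $f_i(y,\xi)$ and $f_i'(y,\xi)$, with $\mathbb E\|f_i'(y,\xi)\|^2\le M_i^2$. The value error lies in a subspace $S_i$, possibly the whole space, and has second moment at most $\sigma_i^2$. We put $M=M_1\cdots M_k$.
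- A function is *semi-smooth along $S$* if its restrictions to the sets $y+S$ have Lipschitz gradients with a common constant.

We use the component-wise form of the monotonicity assumption of [15].

**Assumption 1** *For every $i\ge2$ and all $y_1,\dots,y_{i-1}$, the row vector $f_1'(y_1)\cdots f_{i-1}'(y_{i-1})$ is non-negative at each coordinate where $f_i$ has a non-affine component.*

Replacing $f_i(y)$ by $f_i(M_{i+1}\cdots M_k\,y)/(M_i\cdots M_k)$ and $u$ by $u/M$ divides the objective by $M$. We may therefore take all $M_i=1$ in Sections 2 and 3, restoring $M$ in the statement of Theorem 1.

## 2 The Shifted Problem

### 2.1 Saddle Point Reformulation

For shifts $\theta=(\theta_2,\dots,\theta_k)$, the *forward pass* of $(x,\theta)$ is given by $y_k=x$ and $y_{i-1}=f_i(y_i)+\theta_i$. Define $G(x,\theta):=f_1(y_1)+u(x)$, so that $G(\cdot,0)=f$.

Let $\Lambda_i$ be the set of row vectors of norm at most one that are non-negative at the non-affine components of $f_i$. For $\lambda\in\Lambda:=\Lambda_2\times\cdots\times\Lambda_k$, the function

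$$\mathcal L(y,\lambda):=f_1(y_1)+\sum_{i=2}^k\lambda_i\big(f_i(y_i)+\theta_i-y_{i-1}\big)$$

is convex on $Y:=\{(y_1,\dots,y_k):y_k\in X\}$.

**Proposition 1** *The function $G$ is jointly convex. Moreover, $G(y_k,\theta)\le\max_{\lambda\in\Lambda}\mathcal L(y,\lambda)+u(y_k)$ for every $y\in Y$.*

*Proof* Let $\hat y$ and $y$ be the forward passes of $(x,\theta)$ and $(x',\theta')$. Put $\hat\lambda_1=1$ and $\hat\lambda_{i+1}=\hat\lambda_if_i'(\hat y_i)$. Assumption 1 gives $\hat\lambda_i\in\Lambda_i$ for $2\le i\le k$, so for every $i$,

$$\hat\lambda_i\big(f_i(y_i)-f_i(\hat y_i)\big)\ge\hat\lambda_{i+1}(y_i-\hat y_i).$$

Chaining these inequalities yields

$$f_1(y_1)\ge f_1(\hat y_1)+\sum_{i=2}^k\hat\lambda_i(\theta_i'-\theta_i)+\hat\lambda_{k+1}(x'-x).\tag{2.1}$$

Thus $G-u$ has a supporting affine function at every point and is convex.

Any $y\in Y$ is the forward pass of $(y_k,\theta')$ with $\theta_i'=y_{i-1}-f_i(y_i)$. With this choice and $x=x'=y_k$, (2.1) reads $f_1(\hat y_1)\le\mathcal L(y,\hat\lambda)$. ∎

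### 2.2 Reflection Inequality

The next result converts accuracy for the shifted problem into accuracy for (1.1). Second differences of $G$ are always taken in its second argument.

**Proposition 2** *Let $G$ be any continuous, jointly convex function that is uniformly Lipschitz in $\theta$ and satisfies $G(\cdot,0)=f$. Let $\mathbb E\theta=0$, and let the random point $\bar x\in X$ depend arbitrarily on $\theta$. Then*

$$\mathbb Ef(\bar x)-f^*\le2\,\mathbb E[G(\bar x,\theta)-G(x^*,\theta)]+\mathbb E\Delta_\theta G(\bar x,\theta)+2\,\mathbb E\Delta_\theta G(x^*,0).\tag{2.2}$$

*Proof* Expanding the second differences gives the identity

$$\begin{aligned}f(\bar x)-f^*={}&2[G(\bar x,\theta)-G(x^*,\theta)]+\Delta_\theta G(\bar x,\theta)+2\Delta_\theta G(x^*,0)\\&-[G(\bar x,2\theta)-f^*]-2[G(x^*,-\theta)-f^*].\end{aligned}$$

The value function $\Phi(\theta):=\min_{x\in X}G(x,\theta)$ is convex. Jensen's inequality therefore gives

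$$\mathbb EG(\bar x,2\theta)\ge\mathbb E\Phi(2\theta)\ge\Phi(0)=f^*.$$

Likewise $\mathbb EG(x^*,-\theta)\ge f^*$. Taking expectations in the identity proves (2.2). ∎

To bound the second differences, let $h_i(\cdot;\theta)$ be the map $y_{i-1}\mapsto f_1(y_1)$ defined by the forward pass. It depends only on $\theta_2,\dots,\theta_{i-1}$. With $S:=S_2\times\cdots\times S_k$, define

$$\omega_i(\delta):=\sup_{\theta\in S}\omega(h_i(\cdot;\theta),S_i;\delta),\qquad\Psi(b):=\frac1K\sum_{i=2}^k\omega_i\Big(\frac{K\sigma_i}{\sqrt b}\Big).$$

For two layers, $\Psi(b)=\omega(f_1,S_2;\sigma_2/\sqrt b)$.

For a positive integer $j$ we have $\Delta_{jv}h(y)=\sum_{|l|<j}(j-|l|)\Delta_vh(y+lv)$. Hence each of these moduli satisfies the classical inequality [3]

$$\omega(r\delta)\le\lceil r\rceil^2\omega(\delta),\qquad r>0.\tag{2.3}$$

In particular, $\Psi(b)\le4\Psi(4b)$.

**Lemma 1** *If $\theta\in S$ and $\mathbb E\|\theta_i\|^2\le\sigma_i^2/b$ for all $i$, then the last two terms of (2.2) sum to at most $12\Psi(b)$.*

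*Proof* The vector $\theta$ is the average of the $K$ vectors that have $K\theta_i$ in block $i$ and zeros elsewhere. By convexity, for all $x\in X$ and $\theta'\in S$,

$$\Delta_\theta G(x,\theta')\le\frac1K\sum_{i=2}^k\omega_i(K\|\theta_i\|).$$

Terms with $\sigma_i=0$ vanish. For the others, (2.3) gives

$$\mathbb E\,\omega_i(K\|\theta_i\|)\le\mathbb E\big(1+\sqrt b\,\|\theta_i\|/\sigma_i\big)^2\,\omega_i(K\sigma_i/\sqrt b)\le4\,\omega_i(K\sigma_i/\sqrt b).\qquad∎$$

## 3 Calibrated Primal-Dual Method

### 3.1 The Algorithm

Fix an anchor $a\in Y$, a length $n$ and a parameter $\mu>0$. We write $u(y)$ for $u$ applied to the block of $y$ that lies in $X$. Starting from $v^1=a$ and $\lambda^1=0$, the basic recursion is

$$\begin{aligned}y^t&=\arg\min_{y\in Y}\ u(y)+2\mu\|y-a\|^2+n\mu\|y-v^t\|^2,\\ v^{t+1}&=y^t-\frac{d^t}{2n\mu},\qquad\lambda^{t+1}=\mathrm{Proj}_\Lambda\Big(\lambda^t+\frac\mu4e^t\Big).\end{aligned}\tag{3.1}$$

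The stochastic directions $d^t$ and $e^t$ are drawn after $y^t$ is computed.

**Algorithm 1** One stage, with inputs $x_0\in X$, $b$, $n$, $\mu$

1. Set $a_k=x_0$. For $i=k,\dots,2$, let $a_{i-1}$ be the average of $b$ values returned by $\mathcal{SO}_i$ at $a_i$.
2. Run (3.1) for $t=1,\dots,n$. With independent oracle calls, $U_t$ uniform on $[0,1]$, $\lambda_1^t=1$ and $\lambda_{k+1}^t=0$, use
$$\begin{aligned}d_i^t&=\lambda_i^tf_i'(y_i^t,\xi)-\lambda_{i+1}^t,&&1\le i\le k,\\ e_i^t&=f_i'\big(a_i+U_t(y_i^t-a_i),\tilde\xi\big)(y_i^t-a_i)-(y_{i-1}^t-a_{i-1}),&&2\le i\le k.\end{aligned}$$
3. Return $\bar x=\frac1n\sum_ty_k^t$.

The calibration errors $\theta_i:=a_{i-1}-f_i(a_i)$ have mean zero and satisfy the hypothesis of Lemma 1. Along a segment, a convex function is the integral of any selection of its subgradients. Consequently,

$$\bar e_i^t:=\mathbb E_te_i^t=f_i(y_i^t)+\theta_i-y_{i-1}^t.$$

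Step 2 thus has unbiased information about the shifted problem. Its dual noise vanishes at the anchor.

### 3.2 Convergence Analysis

We analyze (3.1) abstractly, since it will be used again in Section 5.

**Lemma 2** *Let $Y$ and $\Lambda\ni0$ be closed and convex, with $\|\lambda\|^2\le K$ on $\Lambda$. Suppose that $d^t$ is square integrable and $\mathbb E_t\|e^t\|^2\le4\|y^t-a\|^2$. Put $\bar e^t=\mathbb E_te^t$. Then for every fixed $y\in Y$,*

$$\begin{aligned}&\mathbb E\Big[\max_{\lambda\in\Lambda}\sum_t\langle\lambda-\lambda^t,\bar e^t\rangle+\sum_t\big(\langle d^t,y^t-y\rangle+u(y^t)-u(y)+\mu\|y^t-a\|^2\big)\Big]\\&\qquad\le3n\mu\|y-a\|^2+\frac{4K}\mu+\sum_t\frac{\mathbb E\|d^t\|^2}{4n\mu}.\end{aligned}\tag{3.2}$$

*Proof* Let $R=u+2\mu\|\cdot-a\|^2$. The definitions of $y^t$ and $v^{t+1}$ give

$$\begin{aligned}R(y^t)-R(y)&\le n\mu\big(\|v^t-y\|^2-\|y^t-y\|^2\big),\\ \langle d^t,y^t-y\rangle&=n\mu\big(\|y^t-y\|^2-\|v^{t+1}-y\|^2\big)+\|d^t\|^2/(4n\mu).\end{aligned}$$

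Summing over $t$, we obtain

$$\sum_t\big(\langle d^t,y^t-y\rangle+u(y^t)-u(y)+2\mu\|y^t-a\|^2\big)\le3n\mu\|y-a\|^2+\sum_t\frac{\|d^t\|^2}{4n\mu}.\tag{3.3}$$

For every $\lambda\in\Lambda$, non-expansiveness of the projection and Young's inequality give, respectively,

$$\sum_t\langle\lambda-\lambda^t,e^t\rangle\le\frac{2K}\mu+\frac\mu8\sum_t\|e^t\|^2,\qquad\Big\langle\lambda,\sum_t(\bar e^t-e^t)\Big\rangle\le\frac{2K}\mu+\frac\mu8\Big\|\sum_t(\bar e^t-e^t)\Big\|^2.$$

The vectors $\bar e^t-e^t$ are martingale differences, and $\mathbb E\langle\lambda^t,\bar e^t-e^t\rangle=0$. The expected maximum in (3.2) is therefore at most $4K/\mu+\mu\sum_t\mathbb E\|y^t-a\|^2$. Adding the expectation of (3.3) completes the proof. ∎

**Theorem 1** *Let Assumption 1 hold.*

*a) Algorithm 1 with $\mu=1/(D\sqrt n)$ uses at most $b$ value samples and $2n$ Jacobian samples per layer, and*

$$\mathbb Ef(\bar x)-f^*\le\frac{16kMD}{\sqrt n}+12\Psi(b).$$

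*b) If $\alpha>0$ and $N\ge4$, restarting Algorithm 1 with at most $N$ calls per layer gives*

$$\mathbb Ef(\bar x)-f^*\le C\Big(\frac{k^2M^2}{\alpha N}+\Psi(N)\Big),$$

*where $C$ is an absolute constant.*

*Proof* Condition on Step 1, and let $y^*$ be the forward pass of $(x^*,\theta)$. The anchor $a$ is the forward pass of $(x_0,\theta)$ and the layers are 1-Lipschitz, so $\|y^*-a\|^2\le k\|x^*-x_0\|^2$.

The oracle bounds give $\mathbb E_t\|d^t\|^2\le4k$ and $\mathbb E_t\|e^t\|^2\le4\|y^t-a\|^2$. Since $\mathbb E_td^t$ is a subgradient of $\mathcal L(\cdot,\lambda^t)$ at $y^t$,

$$\langle\lambda-\lambda^t,\bar e^t\rangle+\langle\mathbb E_td^t,y^t-y^*\rangle\ge\mathcal L(y^t,\lambda)-\mathcal L(y^*,\lambda^t).$$

Moreover, $\mathcal L(y^*,\lambda^t)+u(x^*)=G(x^*,\theta)$. Lemma 2, convexity and Proposition 1 now yield

$$\mathbb E[G(\bar x,\theta)-G(x^*,\theta)]\le3k\mu\|x_0-x^*\|^2+\frac{5k}{\mu n}.$$

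By Proposition 2 and Lemma 1,

$$\mathbb Ef(\bar x)-f^*\le6k\mu\|x_0-x^*\|^2+\frac{10k}{\mu n}+12\Psi(b).\tag{3.4}$$

This proves a).

For b), take $\mu=\alpha/(96k)$ and start at the minimizer of $u$. Run stage $j\ge1$ from the previous output with $b=n=4^j$, and let $\epsilon_j$ be the expected optimality gap after that stage. Strong convexity and (3.4) give

$$\epsilon_j\le\tfrac18\epsilon_{j-1}+B(4^j),\qquad B(n):=\frac{960k^2}{\alpha n}+12\Psi(n).$$

We have $\epsilon_0\le\max_r(r-\alpha r^2/2)\le2B(1)$ and $B(n)\le4B(4n)$. Induction gives $\epsilon_j\le2B(4^j)$.

Stop at the largest $j$ with $4^{j+1}\le N$. Fewer than $N$ calls per layer have then been made, and $\epsilon_j\le2B(N/16)\le32B(N)$. ∎

The method does not need to know $S_i$, $\sigma_i$ or any smoothness constant. For two layers, if the gradient of $f_1$ along $S_2$ is $\beta$-Hölder, then $\Psi(N)=\mathcal O(N^{-(1+\beta)/2})$. If it is $L$-Lipschitz, part a) needs only $\mathcal O(1+L\sigma_2^2/\epsilon)$ function values, all taken at the starting point.

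## 4 Lower Complexity Bounds

Our lower bounds apply to all randomized algorithms. They use the following form of Le Cam's two-point method [11].

**Lemma 3** *Consider two convex problems on the same interval, whose observations have total variation distance at most $1-\eta$. Suppose that on a subinterval of length $l$, one objective has slope at least $\beta>0$ and the other has slope at most $-\beta$. Then every algorithm has expected error at least $\eta\beta l/4$ on one of the problems.*

*Proof* An output at or to the right of the midpoint of the subinterval has error at least $\beta l/2$ for the first problem. Any other output has at least this error for the second. The probabilities of these two events, each under its own problem, sum to at least $\eta$. ∎

**Theorem 2** *Let $h$ be convex and Lipschitz, let $S$ be a subspace, and let $\sigma>0$ and $\alpha\ge0$. Put $\delta=\sigma/\sqrt N$ and suppose $w:=\omega(h,S;\delta)>0$. There are two instances of (1.1) with $k=2$, $f_1=h$, $M_2=1$, $S_2=S$ and $\sigma_2=\sigma$ with the following property. Every algorithm that knows $h$ and makes at most $N$ calls to $\mathcal{SO}_2$ has, on one of them, expected error at least*

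$$\frac1{3200}\min\Big\{w,\frac{w^2}{\alpha\delta^2}\Big\}.$$

*For $\alpha=0$, the minimum is read as $w$.*

*Proof* By convexity, second differences are non-decreasing in the step length. So there are a point $y_0$ and a unit vector $v\in S$ with $\Delta_{\delta v}h(y_0)\ge w/2$. Choose $\pi\in\mathbb R$ such that

$$\phi(r):=h(y_0+rv)-h(y_0)-\pi r$$

satisfies $\phi(\delta)=\phi(-\delta)\ge w/4$. Put $\beta=w/(8\delta)$. Then $\phi$ has slope at least $2\beta$ on $[\delta,\infty)$, and at most $-2\beta$ on $(-\infty,-\delta]$.

Take

$$X=[-\delta,\delta],\qquad u(x)=\tfrac\alpha2x^2-\pi x,\qquad f_2^\pm(x)=y_0+(x\pm2\delta)v.$$

Assumption 1 holds because $f_2^\pm$ is affine. Up to constants, the two objectives are $\phi(x\pm2\delta)+\alpha x^2/2$. For $|x|\le\min\{\delta,\beta/\alpha\}$, their slopes are at least $\beta$ and at most $-\beta$, respectively.

The oracle returns the exact Jacobian and adds $\mathcal N(0,\sigma^2)v$ to the value. Whatever the queries are, the information consists of $N$ independent draws from $\mathcal N(\pm2\delta,\sigma^2)$. Lemma 3 applies with $\eta=2\,\mathbb P(\mathcal N(0,1)>2)>1/25$ and gives the claim. ∎

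**Corollary 1** *Fix $\alpha,\sigma>0$, a subspace $S$, and a convex Lipschitz $h$ that is not affine along $S$. Let $\mathcal E_N$ be the minimax error, with $N$ calls per layer, over two-layer problems that satisfy Assumption 1 and have $f_1=h$ given exactly, $M_2=1$, $S_2=S$ and $\sigma_2=\sigma$. Then*

$$\mathcal E_N=\Theta\big(\omega(h,S;\sigma/\sqrt N)\big),$$

*with constants independent of $N$. Moreover, $\mathcal E_N=\mathcal O(1/N)$ if and only if $h$ is semi-smooth along $S$.*

*Proof* Write $\omega(\cdot)=\omega(h,S;\cdot)$ and $\delta_N=\sigma/\sqrt N$. By (2.3), $\omega(\delta_N)\ge\omega(\sigma)/(4N)>0$. The bounds of Theorems 1b) and 2 are therefore both of order $\omega(\delta_N)$.

Suppose $\omega(\delta_N)\le L\delta_N^2$ for all large $N$. Then (2.3) gives $\omega(\delta)\le L(\delta+\delta_N)^2$, and so $\omega(\delta)\le L\delta^2$ for all $\delta$. This last condition says that $v\mapsto\frac L2\|v\|^2-h(y+v)$ is convex on $S$ for every $y$. For convex $h$, it is equivalent to having an $L$-Lipschitz gradient along $S$. Both directions follow. ∎

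For $k>2$, Theorem 2 can be applied to each $h_i(\cdot;\theta)$, with the layers after $f_i$ taken to be identities. Thus every $\omega_i$ in Theorem 1 is needed.

## 5 Application to Risk Averse Optimization

Fix $p\ge1$ and $c\in(0,1]$, and write $\bar g(x)=\mathbb Eg(x,\xi)$. We consider

$$\min_{x\in X}\Big\{f(x):=\bar g(x)+c\,\big\|(g(x,\xi)-\bar g(x))_+\big\|_p+u(x)\Big\}.\tag{5.1}$$

Here $u$ is 1-strongly convex, and $g(\cdot,\xi):X\to[0,1]$ is convex with subgradients satisfying $\|g'(x,\xi)\|\le1$. An oracle call at $x$ returns $(g(x,\xi),g'(x,\xi))$ for a fresh scenario $\xi$. Nothing else is assumed about the distribution. Below, $C$ and $n_0$ denote constants depending only on $p$.

Theorem 1 does not apply for $p>1$, because the $p$-th root is concave and not Lipschitz. We keep the reflection argument for the mean and treat the root separately.

### 5.1 Reformulation and Algorithm

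For $y=(x,\eta)$, define

$$W(y,\xi)=(g(x,\xi)-\eta)_+,\qquad H(y)=\eta+c\|W(y,\cdot)\|_p.$$

The function $H$ is convex. It is also non-decreasing and 1-Lipschitz in $\eta$. Hence

$$G(x,\theta):=H(x,\bar g(x)+\theta)+u(x)$$

satisfies the hypotheses of Proposition 2, and for every $\eta$,

$$G(x,\theta)\le H(x,\eta)+(\bar g(x)+\theta-\eta)_++u(x).\tag{5.2}$$

For $p>1$, let $q=p/(p-1)$. As in [6], we use

$$\|W\|_p=\inf_{s>0}\mathbb E\,\ell(W,s),\qquad\ell(W,s):=\frac{W^p}{ps^{p-1}}+\frac sq.$$

For a stage of length $n\ge3$, set

$$\nu=\Big(\frac{\log n}n\Big)^{1/p},\qquad\kappa=\frac{\nu^{p-1}}{p\,2^{p+2}},\qquad J=\lceil2/\nu\rceil,\qquad\mathcal S=\{\nu,2\nu,\dots,J\nu\}.$$

**Algorithm 2** One stage for (5.1), with inputs $x_0\in X$ and $n$

1. Let $\hat g$ be the average of $n$ sampled losses at $x_0$. Put $a=(x_0,\hat g)$ and $P_0\equiv1$ on $\mathcal S$.
2. Run (3.1) for $t=1,\dots,n$ with $Y=X\times[-1,2]$, $\Lambda=[0,1]$ and $\mu=1/400$. At $y^t=(x^t,\eta^t)$, let $s_t$ be the mean of $s\in\mathcal S$ under weights proportional to $P_{t-1}(s)e^{-\kappa s/q}$. Draw independent $\xi^t$, $\tilde\xi^t$ and a uniform $U_t\in[0,1]$. Put $W_t=W(y^t,\xi^t)$, $z_t=W_t/s_t$ and $\zeta_t=z_t^{p-1}$, and set
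$$\begin{aligned}d^t&=\big((c\zeta_t+\lambda^t)\,g'(x^t,\xi^t),\ 1-c\zeta_t-\lambda^t\big),\\ e^t&=g'\big(x_0+U_t(x^t-x_0),\tilde\xi^t\big)(x^t-x_0)-(\eta^t-\hat g),\\ P_t(s)&=P_{t-1}(s)\,e^{\kappa(s_t-s)/q}\big(1+\kappa z_t^p(s-s_t)/q\big).\end{aligned}$$
3. Return $\bar x=\frac1n\sum_tx^t$.

For $p=1$, omit $s_t$ and $P_t$, and take $\zeta_t=\mathbf 1\{W_t>0\}$.

The calibration error is $\theta=\hat g-\bar g(x_0)$. For $p>1$, the bounds $W\le2$ on $Y$ and $s_t\ge\nu$ give

$$2\kappa\zeta_t\le\frac1{4p}.\tag{5.3}$$

### 5.2 The Scale Update

The derivative of $\ell$ in $s$ can be of order $\nu^{-p}$, which is too large for a standard gradient step. The multiplicative update avoids paying for its variance.

**Lemma 4** *Let $p>1$, $s_*\in\mathcal S$ and $W_t^*\in[0,2]$, and put $\zeta_t^*=(W_t^*/s_*)^{p-1}$. Along every sample path,*

$$\sum_t\big[\ell(W_t,s_t)-\ell(W_t^*,s_*)\big]\le\sum_t\big[\zeta_t(W_t-W_t^*)+R_t\big]+\frac{\log J}\kappa,$$

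*where*

$$R_t:=\kappa\zeta_t^2\min\{W_t,|W_t-W_t^*|\}^2+\kappa(2q)^{2p-2}(\zeta_t^*)^2(W_t-W_t^*)^2.$$

*Proof* The weights are positive, since $\kappa z_t^ps_t=\kappa\zeta_tW_t\le1/4$ by (5.3). Put $Q(s)=P_{t-1}(s)e^{\kappa(s_t-s)/q}$. The choice of $s_t$ gives $\sum_sQ(s)(s-s_t)=0$. Using $e^r\ge1+r$, we get

$$\sum_sP_t(s)=\sum_sQ(s)\le\sum_sQ(s)e^{\kappa(s-s_t)/q}=\sum_sP_{t-1}(s).$$

Hence $P_n(s_*)\le J$. It remains to show that

$$T:=\kappa\big[\ell(W_t,s_t)-\ell(W_t^*,s_*)-\zeta_t(W_t-W_t^*)\big]-\log\frac{P_t(s_*)}{P_{t-1}(s_*)}\le\kappa R_t.$$

If $W_t=0$, then $T\le0$. Otherwise put

$$A=\kappa\zeta_tW_t,\qquad\tau=W_t^*/W_t,\qquad\gamma=s_*/s_t,\qquad\chi=\tau^p\gamma^{1-p}.$$

By (5.3), both $A$ and $A\tau$ are at most $1/4$. Direct substitution gives

$$T=A(\tau-1)-\frac{A(\chi-1)}p-\log\Big(1+\frac{A(\gamma-1)}q\Big).$$

Concavity of the logarithm, followed by Hölder's inequality with $\chi^{1/p}\gamma^{1/q}=\tau$, yields

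$$\begin{aligned}\frac{A(\chi-1)}p+\log\Big(1+\frac{A(\gamma-1)}q\Big)&\ge\frac1p\log(1-A+A\chi)+\frac1q\log(1-A+A\gamma)\\&\ge\log(1-A+A\tau).\end{aligned}$$

Since $r-\log(1+r)\le r^2$ for $r\ge-1/2$, we obtain $T\le\kappa^2\zeta_t^2(W_t-W_t^*)^2$. There are three cases.

- If $\tau\le2$, then $|W_t-W_t^*|\le W_t$, and the first term of $R_t$ suffices.
- If $\gamma\le2q\tau$, then $\zeta_t\le(2q)^{p-1}\zeta_t^*$, and the second term suffices.
- Otherwise, put $r=A(2\tau-1/q)\in[0,2A\tau]$. Using $\chi\ge0$ and $\gamma>2q\tau$,
$$T\le A(\tau-1/q)-\log(1+r)\le-A\tau+r^2/2\le-A\tau+2(A\tau)^2\le0.\qquad∎$$

### 5.3 Convergence Analysis

We first bound the error for the shifted problem.

**Proposition 3** *For $n\ge n_0$, Algorithm 2 satisfies*

$$\mathbb E[G(\bar x,\theta)-G(x^*,\theta)]\le8\mu\|x_0-x^*\|^2+C\nu.$$

*Proof* Condition on $\theta$. Put $y^*=(x^*,\eta^*)\in Y$ with $\eta^*=\bar g(x^*)+\theta$, and let $W_t^*=W(y^*,\xi^t)$. Then

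$$\|y^*-a\|^2\le2\|x^*-x_0\|^2,\qquad|e^t|^2\le2\|y^t-a\|^2,\qquad\bar e^t=\bar g(x^t)+\theta-\eta^t.$$

Since $g(\cdot,\xi^t)$ is convex and $\zeta_t=0$ whenever $W_t=0$,

$$\mathbb E_t\langle d^t,y^t-y^*\rangle\ge\eta^t-\eta^*+c\,\mathbb E_t[\zeta_t(W_t-W_t^*)]+\lambda^t\bar e^t.\tag{5.4}$$

Assume first that $p>1$. Let $s_*$ be the least point of $\mathcal S$ that is at least $\|W(y^*,\cdot)\|_p$. Put $r_t=\|W(y^t,\cdot)\|_p/s_t$ and

$$\Gamma_t:=s_t\big(r_t^p/p+1/q-r_t\big)\ge0.$$

Then

$$\mathbb E_t\ell(W_t,s_t)=\|W(y^t,\cdot)\|_p+\Gamma_t,\qquad\mathbb E_t\ell(W_t^*,s_*)\le s_*\le\|W(y^*,\cdot)\|_p+\nu.\tag{5.5}$$

The surplus $\Gamma_t$ will pay for the iterations in which $s_t$ is too small. Indeed, with $V=(2p)^{1/(p-1)}$,

$$r_t>V\quad\Longrightarrow\quad s_tr_t^p\le2p\,\Gamma_t.\tag{5.6}$$

Let $Z=\max\{1,(2/\nu)^{p-2}\}$. We have $z^{2p-2}\le Z(1+z^p)$ on $[0,2/\nu]$, so

$$\mathbb E_t\zeta_t^2\le Z(1+r_t^p),\qquad\mathbb E_t(\zeta_t^*)^2\le2Z.$$

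Both $\kappa Z$ and $Z/(n\nu)$ tend to zero as $n\to\infty$.

To bound $R_t$, note that $(W_t-W_t^*)^2\le2\|y^t-y^*\|^2$. The second term of $R_t$ thus has conditional mean at most $C\kappa Z\|y^t-y^*\|^2$. So does the first term when $r_t\le V$. When $r_t>V$, (5.3) and (5.6) bound the mean of the first term by

$$\frac{\mathbb E_t[\zeta_tW_t]}{4p}=\frac{s_tr_t^p}{4p}\le\frac{\Gamma_t}2.$$

Therefore, for $n\ge n_0$,

$$\mathbb E_tR_t\le\tfrac12\Gamma_t+\mu\|y^t-a\|^2+\mu\|y^*-a\|^2.\tag{5.7}$$

Next, $\|d^t\|^2\le4+4c\zeta_t^2$, and (5.6) gives $r_t^p\le V^p+2p\Gamma_t/\nu$. So for $n\ge n_0$,

$$\frac{\mathbb E_t\|d^t\|^2}{4n\mu}\le\frac{CZ}n+\frac{2pZ}{\mu n\nu}\,c\,\Gamma_t\le C\nu+\frac c2\Gamma_t.\tag{5.8}$$

Insert (5.4) into (3.2), with $y=y^*$ and $K=1$. Then apply Lemma 4 together with (5.5), (5.7) and (5.8). The terms in $\Gamma_t$ cancel, and those in $\|y^t-a\|^2$ can be dropped. After division by $n$, we are left with

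$$\mathbb E\Big[\frac1n\sum_t\big(H(y^t)+u(x^t)\big)+\Big(\frac1n\sum_t\bar e^t\Big)_+\Big]-G(x^*,\theta)\le4\mu\|y^*-a\|^2+C\nu+\frac{\log J}{\kappa n}.$$

By convexity and (5.2), the quantity in brackets is at least $G(\bar x,\theta)$. Finally,

$$\frac{\log J}{\kappa n}\le C\nu^{1-p}\,\frac{\log n}n=C\nu.$$

For $p=1$, we have $\zeta_t(W_t-W_t^*)\ge W_t-W_t^*$ and $\|d^t\|^2\le8$. The claim then follows directly from (3.2), (5.4) and (5.2). ∎

It remains to bound the second differences. The curvature of $G$ in $\theta$ is large when the semideviation is small, but the mean is then easier to estimate. The next lemma balances these two effects. Put

$$B_p(n):=\max\big\{n^{-p/2},\,(\log n/n)^{1/p}\big\}.$$

**Lemma 5** *For $n\ge3$, any random $x\in X$, and $\theta'\in\{0,\theta\}$,*

$$\mathbb E\Delta_\theta G(x,\theta')\le\mu\,\mathbb E\|x-x_0\|^2+CB_p(n).$$

*Proof* Let $T=g(x,\xi)-\bar g(x)$ and $\psi(r)=\|(T-r)_+\|_p$, with the norm taken over $\xi$ for fixed $x$. Then

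$$\Delta_\theta G(x,\theta')\le\Delta_\theta\psi(\theta')\le2|\theta|.$$

This suffices for $p=1$ and for $p\ge2$, where $n^{-1/2}\le B_p(n)$.

Let $1<p<2$. The derivative of $r_+^p/p$ is $(p-1)$-Hölder with constant one. So the second differences of $r_+^p/p$ with step $\theta$ are at most $2^{p-1}|\theta|^p/p\le|\theta|^p$. Concavity of the $p$-th root then gives $\Delta_\theta\psi(\theta')\le|\theta|^p\psi(\theta')^{1-p}$.

Use this bound when $|\theta|\le\psi(0)/2$, in which case $\psi(\theta')\ge\psi(0)/2$. Use the bound $2|\theta|$ otherwise. Whenever $\psi(0)>0$, we obtain

$$\Delta_\theta\psi(\theta')\le4|\theta|^p\psi(0)^{1-p}.\tag{5.9}$$

Let $\sigma_0\le1$ be the standard deviation of $g(x_0,\xi)$. If $\sigma_0=0$, then $\theta=0$ and there is nothing to prove. Otherwise $\mathbb E|\theta/\sigma_0|^2=1/n$, and we distinguish two cases.

- If $\|x-x_0\|\le\sigma_0/2$, then $\|T\|_2\ge\sigma_0/2$. Since $|T|\le1$ and $\mathbb ET=0$, we get $\psi(0)\ge\frac12\|T\|_1\ge\sigma_0^2/8$. The right side of (5.9) is then at most $32|\theta/\sigma_0|^p$.
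- If $\|x-x_0\|>\sigma_0/2$, then $2|\theta|\le\mu\|x-x_0\|^2+4|\theta/\sigma_0|^2/\mu$.

Add the two bounds and take expectations. ∎

**Theorem 3** *For every $p\ge1$ and $N\ge3$, restarting Algorithm 2 with at most $N$ oracle calls gives*

$$\mathbb Ef(\bar x)-f^*\le C\max\Big\{N^{-p/2},\Big(\frac{\log N}N\Big)^{1/p}\Big\}.$$

*Proof* Consider one stage with $n\ge n_0$. Let $\epsilon_0=f(x_0)-f^*$ and $\epsilon_1=\mathbb Ef(\bar x)-f^*$. Strong convexity gives

$$\|x_0-x^*\|^2\le2\epsilon_0,\qquad\mathbb E\|\bar x-x_0\|^2\le4(\epsilon_0+\epsilon_1).$$

Propositions 2 and 3 and Lemma 5 now imply

$$\epsilon_1\le40\mu\epsilon_0+4\mu\epsilon_1+CB_p(n).$$

Since $\mu=1/400$, it follows that $\epsilon_1\le\epsilon_0/8+CB_p(n)$.

Start at the minimizer of $u$, whose optimality gap is at most 2, and use stage lengths $4^jn_0$. We have $B_p(n)\le4B_p(4n)$, so the induction in Theorem 1b) proves the bound. If $N$ is too small for one stage, return the starting point and enlarge $C$. ∎

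### 5.4 Lower Bounds

The two exponents have different causes. The first comes from locating the mean, where the semideviation bends. The second comes from a scenario too rare to be observed.

**Theorem 4** *There is $c'=c'(p,c)>0$ such that, for all large $N$, every algorithm has expected error at least $c'N^{-\min\{p/2,\,1/p\}}$ on some one-dimensional instance of (5.1). This holds even if the algorithm observes $N$ complete loss functions $g(\cdot,\xi)$.*

*Proof* We use $X=[0,1/2]$ in both constructions.

*The bound $N^{-p/2}$ for $1\le p<2$.* Let the losses be $0$, $\frac12+x$ and $1$, with probabilities $\frac14-\vartheta$, $\frac12$ and $\frac14+\vartheta$. Here $\vartheta\in\{0,2\delta\}$ and $\delta=1/(8\sqrt N)$. The relative entropy per sample is at most $32\delta^2$. By Pinsker's inequality, the total variation distance for $N$ samples is at most $1/2$.

The risk $f-u$ equals

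$$\tfrac12+\tfrac x2+\vartheta+c\Big[\tfrac12\big(\tfrac x2-\vartheta\big)_+^p+\big(\tfrac14+\vartheta\big)\big(\tfrac12-\tfrac x2-\vartheta\big)^p\Big]^{1/p}.$$

For $x\in(2\delta,4\delta)$, the bracket is $2^{-p-2}+\mathcal O(\delta)$. On this interval, the derivative of the risk is therefore

$$c_0+c_1(x/2)^{p-1}+\mathcal O(\delta)\quad\text{if }\vartheta=0,\qquad c_0+\mathcal O(\delta)\quad\text{if }\vartheta=2\delta.$$

The constants $c_0$ and $c_1>0$ depend only on $p$ and $c$.

Take $u(x)=x^2/2-(c_0+c_1\delta^{p-1}/2)x$. Since $\delta=o(\delta^{p-1})$, for large $N$ the two objectives have slopes at least $c_1\delta^{p-1}/4$ and at most $-c_1\delta^{p-1}/4$. Lemma 3 gives an error of order $\delta^p$.

*The bound $N^{-1/p}$ for $p>1$.* Let the losses be $\frac12+x$, $\frac12-x$ and $1$, with probabilities $\frac{1-\vartheta}2$, $\frac{1-\vartheta}2$ and $\vartheta$. Here $\vartheta\in\{0,1/(2N)\}$, so the total variation distance is again at most $1/2$. The risk equals

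$$\tfrac{1+\vartheta}2+c\Big[\tfrac{1-\vartheta}2\big(x-\tfrac\vartheta2\big)_+^p+\vartheta\big(\tfrac{1-\vartheta}2\big)^p\Big]^{1/p}.$$

Its slope is $c\,2^{-1/p}\ge c/2$ when $\vartheta=0$. When $\vartheta>0$, its slope is at most $c(4x\vartheta^{-1/p})^{p-1}$.

Take $u(x)=x^2/2-cx/4$. For a small enough $c_2=c_2(p,c)>0$, the two objectives have slopes at least $c/8$ and at most $-c/8$ on $[0,c_2N^{-1/p}]$. Lemma 3 gives an error of order $N^{-1/p}$.

Use the first construction for $p\le\sqrt2$ and the second for $p>\sqrt2$. ∎

Theorems 3 and 4 give the following worst-case sample complexities for (5.1).

| Order | Lower bound | Upper bound |
|---|---|---|
| $1\le p<\sqrt2$ | $\epsilon^{-2/p}$ | $\epsilon^{-2/p}$ |
| $p\ge\sqrt2$ | $\epsilon^{-p}$ | $\epsilon^{-p}\log(1/\epsilon)$ |

The complexity is $o(\epsilon^{-2})$ exactly when $1<p<2$. Its exponent is smallest at $p=\sqrt2$, where it equals $\sqrt2$.

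## 6 Conclusion

A noisy argument in convex NSCO costs the second modulus of smoothness of the layers that receive it. This gives the strongly convex minimax rate for each outer function that is not affine along the noise, and shows that semi-smoothness is the exact condition for the rate $1/N$. The same reflection argument gives the complexity exponent $\max\{p,2/p\}$ for the mean-upper-semideviation of order $p$.

We have not determined whether the logarithm for $p\ge\sqrt2$ is necessary. We also do not claim an optimal dependence on the depth $k$, and our method does not reproduce the acceleration that [15] obtains for deterministic smooth or smoothable layers.

## Reference

1. N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.
2. T. M. Cover. Universal portfolios. *Mathematical Finance*, 1(1):1–29, 1991.
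3. R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
4. E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *Journal of Machine Learning Research*, 15:2489–2512, 2014.
5. Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.
6. Z. Jia, G. Lan, and Z. Zhang. Nearly optimal $L_p$ risk minimization. arXiv:2407.15368, 2024.
7. W. Jiang, B. Wang, Y. Wang, L. Zhang, and T. Yang. Optimal algorithms for stochastic multi-level compositional optimization. *ICML*, 2022.
8. D. S. Kalogerias and W. B. Powell. Recursive optimization of convex risk measures: mean-semideviation models. arXiv:1804.00636, 2018.
9. X. Lian, M. Wang, and J. Liu. Finite-sum composition optimization via variance reduced gradient descent. *AISTATS*, 2017.
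10. A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.
11. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
12. B. Wang and T. Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. *ICML*, 2025. arXiv:2312.02277.
13. M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161:419–449, 2017.
14. J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
15. Z. Zhang and G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076, early version (semi-smooth layers in Section 4).
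16. Z. Zhang and G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076, revised version (with the nSSD method and lower bounds).
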